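# Near-Optimal Spectral Ratio and Accuracy in Adversarial Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we consider estimating the top eigenvector of $\sum_t x_tx_t^\top$ in one pass over vectors $x_t\in\mathbb R^d$ that arrive in an arbitrary order. Price and Xun asked how large the spectral ratio $R=\lambda_1/\lambda_2$ must be for near-linear memory to suffice. For streams of polynomial size, the best known sufficient ratio is of order $\log^2 d$, and a large constant had not been ruled out for any fixed accuracy. We show that the answer is $\log d$, up to powers of $\log\log d$. On the algorithmic side, we give a method using $d\,\mathrm{polylog}(d)$ bits that succeeds above this ratio, and that reduces the squared error from $(\log d)/R$ to roughly $(\log d)/R^2$. On the hardness side, we prove that both the ratio and the error are optimal up to powers of $\log\log d$, even for algorithms with $d^{2-\epsilon}$ bits.

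## 1 Introduction

Principal component analysis (PCA) is routinely applied to data whose covariance matrix is too large to store. One-pass methods such as Oja's algorithm (Oja, 1982) keep only $O(d)$ numbers, and are well understood for independent samples. Real streams may instead be sorted, grouped, or drifting, which motivates the *adversarial* setting in which both the vectors and their order are arbitrary.

Price & Xun (2024) measured the difficulty of such a stream by its *spectral ratio* $R=\lambda_1/\lambda_2$, and asked how large $R$ must be for PCA to be possible in $\widetilde O(d)$ space. For a stream of length $n$, they showed that a ratio of order $\log n\log d$ suffices, with squared-sine error $O((\log d)/R)$ plus an inverse-polynomial term. Their lower bound for general algorithms concerns high accuracy only: error $c/R^2$ requires $\Omega(d^2/R^3)$ bits. Two gaps therefore remain when $n=\mathrm{poly}(d)$. The critical ratio lies between a constant and $\log^2d$, and the best error lies between $1/R^2$ and $(\log d)/R$.

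We close both gaps up to powers of $\log\log d$. For every memory budget from $d\,\mathrm{polylog}(d)$ to $d^{2-\epsilon}$ bits, the critical ratio is $(\log d)^{1+o(1)}$. Below it, every algorithm can be forced to return a vector almost orthogonal to the top eigenvector. Above it, the optimal error is $(\log d)^{1+o(1)}/R^2$.

For the upper bound, suppose that we could cut the stream into $\log d$ blocks, each with energy well above $\lambda_2$ along the top eigenvector. One power iteration per block would then solve the problem. The obstacle is that the right cuts depend on the unknown eigenvector. We locate them using a scalar potential that can be tracked in small space. It grows exponentially as energy accumulates along the top eigenvector, yet changes little over any block of small spectral norm, however long that block is.

For the lower bounds, we present a sequence of random subspaces that share a hidden direction. An isoperimetric inequality from convex geometry limits the factor by which each subspace can multiply the algorithm's information about that direction.

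### 1.1 Related Work

For independent samples, sharp guarantees are known for Oja's algorithm (Jain et al., 2016; Allen-Zhu & Li, 2017). The block power method that we use as a component was analyzed in that setting by Mitliagkas et al. (2013) and Hardt & Price (2014). For arbitrary streams, Frequent Directions (Liberty, 2013) has an error governed by the sum of the tail eigenvalues, which can be of order $d\lambda_2$.

The closest works to ours are Price & Xun (2024) and Kacham & Woodruff (2024). The latter reduced the sufficient ratio for arbitrary orders to $O(\log^2d)$, and obtained stronger results for uniformly random orders. They also gave a stream with ratio of order $\log d/\log\log d$ on which Oja's algorithm fails for every fixed learning rate. Our Theorem 2 shows that all algorithms with $d^{2-\epsilon}$ bits fail at this scale.

Our hard instance is a linear-algebraic analog of multi-party set disjointness (Alon et al., 1999). Random subspaces were used for other communication and memory lower bounds by Klartag & Regev (2011) and Dagan et al. (2019). Simchowitz et al. (2018) proved that information about a planted eigenvector grows at most geometrically under matrix-vector queries. In our model, the algorithm may instead retain arbitrary functions of the data.

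## 2 Problem Setup

The stream consists of the rows $x_1,\dots,x_n$ of a matrix $X\in\mathbb Z^{n\times d}$ whose entries are at most $U$ in absolute value. It is arbitrary, but fixed before the algorithm's random bits are drawn. The algorithm knows $(n,d,U)$, and its memory is the number of bits that it keeps between rows. We take $n\ge d\ge16$. An upper bound on the length suffices, since zero rows can be appended.

For $A\subseteq[n]$, let $P_A$ be the corresponding coordinate projection on $\mathbb R^n$, and let
$$\Sigma_A=X^\top P_AX=\sum_{t\in A}x_tx_t^\top .$$
The matrix $\Sigma=\Sigma_{[n]}$ has leading eigenvalues $\lambda_1>\lambda_2>0$ and unit top eigenvector $v$, and we write $R=\lambda_1/\lambda_2$. (If $\lambda_2=0$, any nonzero row solves the problem.) The error of a unit vector $\hat v$ is $\sin^2(\hat v,v)=1-\langle\hat v,v\rangle^2$. For matrices, $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$ is the inner product associated with the Frobenius norm $\|\cdot\|_F$.

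### 2.1 Links

After replacing $n$ by a number at most $n^2$, we may assume that $n=2^h$ with $h$ a power of two. Set $\kappa=1+\log_2h=O(\log\log n)$. The *dyadic intervals of level $j$* are the consecutive blocks of $[n]$ of length $2^j$.

Fix $H\in\{1,2,4,\dots,h\}$ and $j\in\{0,H,2H,\dots,h-H\}$. Let $I$ be a dyadic interval of level $j$, and let $J$ be the one of level $j+H$ containing it. Write $I^-$ and $I^+$ for the parts of $J$ before and after $I$. We call
$$(I^-,I)\ \text{ an incoming link},\qquad (I,I^+)\ \text{ an outgoing link}.$$
Let $\mathcal L$ be the list of all links over all $(H,j,I)$, omitting those containing an empty set. In every link $(S,T)$, the *source* $S$ entirely precedes the *target* $T$.

### 2.2 The Potential

For $n\times n$ matrices $B$ and $C$, define
$$\Phi_B(C)=\sum_{(S,T)\in\mathcal L}(P_TBP_S)\,C\,(P_TBP_S)^\top. \tag{1}$$
With $G=XX^\top$, let
$$C_0=G,\qquad C_i=\Phi_G(C_{i-1}),\qquad c_i(t)=\|P_{[t]}C_iP_{[t]}\|_F .$$
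Each $C_i$ is positive semidefinite (PSD). It aggregates many $i$-step block power iterations, one for each sequence of $i$ links.

We use the parameters
$$q=\lceil K_0\kappa\log d\rceil,\quad \rho=\lceil600q\kappa^{3/2}\rceil,\quad M=2(1+\rho),\quad N=\lceil\log_2d\rceil+2 .$$
Since $\log M\le\log K_0+O(\kappa)$, we can fix the universal constant $K_0$ so that
$$4^q>\sqrt{2d}\,M^{2N}. \tag{2}$$
For a scale $\Delta>0$, the *potential* at time $t$ is
$$F_\Delta(t)=\max\Big\{\sqrt d,\ \max_{0\le i\le q}\frac{c_i(t)}{\Delta(32\kappa\Delta^2)^i}\Big\}. \tag{3}$$

**Lemma 1** *(Tracking the Potential).* There is a one-pass algorithm using $d\,\mathrm{polylog}(nU)$ bits that holds rational numbers $\hat c_0(t)^2,\dots,\hat c_q(t)^2$ at each time $t$, such that with probability at least $1-\frac1{2d}$,
$$\tfrac12c_i(t)^2\le\hat c_i(t)^2\le2c_i(t)^2\qquad\text{for all }i\le q,\ t\le n. \tag{4}$$

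We write $\hat F_\Delta$ for (3) with $\hat c_i$ in place of $c_i$. In particular, $\hat F_\Delta(0)=\sqrt d$.

### 2.3 Clocked Power Algorithm

Draw $g$ uniformly from $\{1,\dots,2d\}^d$, independently of the randomness in Lemma 1. We run one copy of the following procedure for each power of two $\Delta\in[(nd^3U^2)^{-1},\,34ndU^2]$. The copy starts with $w=g$ and $t_0=0$, and handles row $t$ as follows:

- (i) If $\|x_t\|^2>\Delta$, set $w=x_t$ and stop.
- (ii) Otherwise, if $\hat F_\Delta(t)>M\hat F_\Delta(t_0)$, the copy *ticks*: it sets $w\leftarrow\Sigma_{(t_0,t]}w$ and then $t_0\leftarrow t$. It stops at its $N$-th tick.

The vector $\Sigma_{(t_0,t]}w$ is accumulated row by row. A copy that stops at time $\tau$ with $w\ne0$ uses row $\tau$ and all later rows to compute
$$y=\Sigma_{[\tau,n]}\,w/\|w\|. \tag{5}$$
The remaining copies are discarded.

At the end, we keep the copies for which $\|y\|$ is at least half of its largest value over all copies. Among these, we select one with the smallest $\tau$ and return $\hat v=y/\|y\|$. If no copy has a nonzero $y$, the output is arbitrary.

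## 3 Spectral Ratio and Accuracy Bounds

This section states the guarantee for the above algorithm, followed by two lower bounds. All proofs appear in Appendix A.

### 3.1 Error of the Clocked Power Algorithm

**Theorem 1** *(Upper Bound).* The algorithm in Section 2.3 makes one pass and uses $d\,\mathrm{polylog}(nU)$ bits. On every stream with $R\ge170\rho$, it satisfies
$$\sin^2(\hat v,v)\le\frac{784\,\rho}{R^2}$$
with probability at least $1-1/d$, where $\rho=O\big(\log d\,(\log\log n)^{5/2}\big)$.

**Comparison to existing bounds.** For $n=\mathrm{poly}(d)$, the sufficient ratio drops from $O(\log^2d)$ to $(\log d)^{1+o(1)}$. The error decays as $1/R^2$ rather than $1/R$. The algorithm needs no knowledge of $\lambda_1$, $\lambda_2$, or $R$.

**Discussion.** Each row takes $d\,\mathrm{polylog}(nU)$ time. All arithmetic before the final normalization is exact, so the memory bound is in the same units as the lower bounds below. The polylogarithmic factor in the memory is larger than that of Price & Xun (2024), and we have not optimized it.

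### 3.2 Algorithm-Independent Lower Bounds

The following results apply to all randomized one-pass algorithms, even with free access to their random bits and unlimited computation. The hard streams have $n\le d+1$ and $U\le d^5$.

**Theorem 2** *(Lower Bound on the Spectral Ratio).* There is a universal constant $K$ such that the following holds for all sufficiently large $d$ and all $R_0\in[2,\ln d]$. For every algorithm with $s$ bits of memory, there is a stream with $R\ge R_0$ on which
$$\mathbb E\langle\hat v,v\rangle^2\le R_0^{KR_0}\frac{s}{d^2}+\frac Kd .$$

Thus, at any constant ratio, $\Omega(d^2)$ bits are needed to obtain even a constant correlation. With $d^{2-\epsilon}$ bits, the correlation remains polynomially small until the ratio reaches $\Omega(\epsilon\log d/\log\log d)$.

**Theorem 3** *(Lower Bound on the Error).* Fix $\epsilon\in(0,1)$, and let $m=\lfloor\frac{\epsilon\ln d}{2\ln\ln d}\rfloor$. For every $R_0\in[m/100,d]$ and every algorithm with at most $d^{2-\epsilon}$ bits, there is a stream with $R\ge R_0$ on which
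$$\sin^2(\hat v,v)\ge10^{-8}\frac m{R_0^2}$$
with probability $1-o(1)$ as $d\to\infty$.

**Specialization to streams of polynomial size.** Suppose that $n$ and $U$ are at most $d^{a}$ for a constant $a\ge5$. Consider any memory budget between that of Theorem 1 and $d^{2-\epsilon}$. The smallest ratio at which a constant correlation can be guaranteed lies between
$$\Omega\Big(\frac{\log d}{\log\log d}\Big)\qquad\text{and}\qquad O\big(\log d\,(\log\log d)^{5/2}\big).$$
For $170\rho\le R_0\le d$, the optimal error over streams with $R\ge R_0$ lies between the same two quantities divided by $R_0^2$.

## 4 Conclusion

We have determined the spectral ratio needed for adversarial streaming PCA, and the best accuracy attainable above it, to within a factor of $O((\log\log d)^{7/2})$. Beyond this factor, neither improves when the memory is raised from near-linear to $d^{2-\epsilon}$. Removing the remaining iterated logarithms, and extending the bounds to several principal components, are natural next questions.

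## References

- Achlioptas, D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
- Allen-Zhu, Z. and Li, Y. First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. *FOCS*, 2017.
- Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
- Busemann, H. and Straus, E. G. Area and normality. *Pacific J. Math.*, 1960.
- Carlen, E. and Cordero-Erausquin, D. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.
- Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Gardner, R. J. The dual Brunn–Minkowski theory for bounded Borel sets: Dual affine quermassintegrals and inequalities. *Adv. Math.*, 2007.
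- Grinberg, E. Isoperimetric inequalities and identities for k-dimensional cross-sections of convex bodies. *Math. Ann.*, 1991.
- Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.
- Jain, P., Jin, C., Kakade, S., Netrapalli, P., and Sidford, A. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
- Junge, M. Doob's inequality for non-commutative martingales. *J. Reine Angew. Math.*, 2002.
- Kacham, P. and Woodruff, D. P. Approximating the top eigenvector in random order streams. *NeurIPS*, 2024. arXiv:2412.11963.
- Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- Liberty, E. Simple and deterministic matrix sketching. *KDD*, 2013.
- Mitliagkas, I., Caramanis, C., and Jain, P. Memory limited, streaming PCA. *NeurIPS*, 2013.
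- Oja, E. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
- Price, E. and Xun, Z. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024. arXiv:2408.10332.
- Rakhshan, B. and Rabusseau, G. Tensorized random projections. *AISTATS*, 2020.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

---

# Supplementary Material

## A Proofs of Main Results

Sections A.1–A.4 establish Lemma 1 and Theorem 1. Sections A.5 and A.6 establish the lower bounds and can be read independently.

### A.1 Auxiliary Results

The first lemma explains the use of the Frobenius norm in the potential: although the links span $\log n$ levels, the loss is only $\kappa$. Its proof twice bounds the square of a sum by an ordered double sum, a device familiar from dual Doob inequalities (e.g., Junge, 2002).

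**Lemma 2** *(Bounding One Step).* For every $n\times n$ matrix $B$ and PSD matrix $C$,
$$\|\Phi_B(C)\|_F\le8\kappa\|B\|^2\|C\|_F .$$

*Proof.* Split $\mathcal L$ into $2\kappa$ families according to $H$ and the type of link. We claim that within each family:

- (a) the rectangles $S\times T$ are pairwise disjoint;
- (b) any two sources are nested or disjoint, and so are any two targets.

By reversing time, it suffices to check incoming links. If $(s,t)\in I^-\times I$, then $s$ and $t$ share a dyadic interval of level $j+H$ but not one of level $j$. This determines $j$, and then $t$ determines $I$, proving (a).

For (b), the targets are dyadic intervals. Two sources with the same $j$ either lie in disjoint intervals $J$, or are initial segments of the same one. If $j<j'$, a source for $j$ lies inside a single interval of level $j'$, whereas a source for $j'$ is a union of such intervals.

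Now fix one family $\{(S_r,T_r)\}_r$, and define the PSD matrices
$$W_r=P_{T_r}BP_{S_r}CP_{S_r}B^\top P_{T_r},\qquad \bar W_r=\sum_{a:\,T_a\subseteq T_r}W_a,\qquad V_r=P_{S_r}B^\top\bar W_rBP_{S_r}.$$
Let $W=\sum_rW_r$ and $V=\sum_rV_r$. Inner products of PSD matrices are nonnegative, and $\langle W_a,W_r\rangle=0$ when $T_a$ and $T_r$ are disjoint. Hence, (b) gives
$$\|W\|_F^2\le2\sum_r\langle\bar W_r,W_r\rangle=2\langle V,C\rangle\le2\|V\|_F\|C\|_F, \tag{6}$$
where the equality uses $P_{T_r}\bar W_rP_{T_r}=\bar W_r$. Similarly,
$$\|V\|_F^2\le2\sum_r\ \sum_{b:\,S_b\subseteq S_r}\langle V_b,V_r\rangle \tag{7}$$
$$=2\sum_r\ \sum_{b:\,S_b\subseteq S_r}\ \sum_{a:\,T_a\subseteq T_r}\langle V_b,B^\top W_aB\rangle \tag{8}$$
$$\le2\langle V,B^\top WB\rangle\le2\|B\|^2\|V\|_F\|W\|_F, \tag{9}$$
where:

- (7) applies (b) to the sources;
- (8) uses $P_{S_r}V_bP_{S_r}=V_b$;
- (9) holds because, by (a), each pair $(a,b)$ appears for at most one $r$.

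Combining (6) and (9) yields $\|W\|_F\le4\|B\|^2\|C\|_F$. Summing over the families completes the proof. ∎

Define the *energy* of $A\subseteq[n]$ as $e(A)=\sum_{t\in A}\langle x_t,v\rangle^2$. We can write
$$P_AX=av^\top+Z,\qquad\|a\|^2=e(A),\qquad Zv=0,\qquad\|Z\|^2\le\lambda_2 .$$
Since $P_AGP_A=aa^\top+ZZ^\top$, the two largest singular values of $\Sigma_A$ satisfy
$$\sigma_1(\Sigma_A)\le e(A)+\lambda_2,\qquad\sigma_2(\Sigma_A)\le\lambda_2. \tag{10}$$
Let $w_\perp=w-\langle v,w\rangle v$, and define the cone $\mathcal K=\{w:\|w_\perp\|\le\langle v,w\rangle\}$.

**Lemma 3** *(Power Step on a Block).* If $e(A)\ge16\lambda_2$, $w\in\mathcal K$, and $w'=\Sigma_Aw$, then
$$\|P_AXw\|\ge\tfrac34\sqrt{e(A)}\,\langle v,w\rangle,\qquad\langle v,w'\rangle\ge\tfrac34e(A)\langle v,w\rangle,\qquad\|w'_\perp\|\le\tfrac5{12}\langle v,w'\rangle .$$

*Proof.* Normalize so that $\langle v,w\rangle=1$. Then $P_AXw=a+Zw_\perp$, with $\|Zw_\perp\|\le\|Z\|\le\|a\|/4$. This gives the first claim. The other two follow from $\langle v,w'\rangle=\langle a,a+Zw_\perp\rangle\ge\frac34\|a\|^2$ and $\|w'_\perp\|=\|Z^\top(a+Zw_\perp)\|\le\frac5{16}\|a\|^2$. ∎

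The next lemma shows that links can follow any distribution of energy over time.

**Lemma 4** *(Existence of a Long Chain).* Let $\mu$ be a nonnegative measure on $[n]$ with all point masses at most $\Lambda$ and total mass at least $36q\kappa\Lambda$. Then there are links $(S_1,T_1),\dots,(S_q,T_q)$ such that each of the sets
$$S_1,\quad T_1\cap S_2,\quad\dots,\quad T_{q-1}\cap S_q,\quad T_q$$
has mass at least $\Lambda$.

*Proof.* Say that $A$ *is linked to* $A'$ if $A\subseteq S$ and $A'\subseteq T$ for some link $(S,T)$. It suffices to find $q+1$ sets of mass at least $\Lambda$, each linked to the next. If two sets lie in disjoint dyadic intervals, then the earlier is linked to the later. Indeed, the two halves of the smallest dyadic interval containing both of those intervals form a link with $H=1$.

Put $\Theta=4\kappa\Lambda$, and process the dyadic intervals by increasing level. The *free mass* of an interval is its mass outside the intervals already marked. Mark the interval if this is at least $\Theta$.

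No singleton is marked. Each half of an interval contributes less than $\Theta$ to its free mass, so every marked interval has free mass below $2\Theta$. At the end, the mass outside all marked intervals is below $\Theta$. Since the total mass is at least $9q\Theta$, more than $4q$ intervals are marked.

The marked intervals form a forest under inclusion. If it has at least $q+1$ leaves, we take these in time order and are done. Otherwise, it has at most $q$ leaves and fewer than $q$ nodes with two or more children. Hence, more than $2q$ nodes have exactly one child.

Consider such a node $J_0$ with child $I_0$, so that $\mu(J_0\setminus I_0)\ge\Theta$. The range of levels from that of $I_0$ to that of $J_0$ splits into at most $2\kappa$ ranges $[j,j+H)$, with $H$ a power of two dividing $j$. Correspondingly, $J_0\setminus I_0$ splits into at most $2\kappa$ sets
$$J\setminus I=I^-\cup I^+,\qquad I_0\subseteq I\subset J\subseteq J_0 .$$
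One of the resulting pieces $I^\pm$ has mass at least $\Lambda$. Select it, along with its pair $(I,J)$.

The selected pieces are disjoint intervals. For two selected pairs $(I,J)$ and $(I',J')$, either $J\cap J'=\emptyset$, or $J'\subseteq I$, or $J\subseteq I'$. At least $q+1$ pieces have the same sign, and by reversing time we may assume that the sign is minus. List these in time order, and let $I^-$ precede $I'^-$:

- If $J\cap J'=\emptyset$, they are linked by the first paragraph.
- If $J'\subseteq I$, they are linked by $(I^-,I)$.
- The case $J\subseteq I'$ cannot occur, since $I'^-$ would then come first.

This gives the required sequence. ∎

### A.2 Tracking the Potential

We prove Lemma 1 by composing random projections, as in tensor-train sketches (Rakhshan & Rabusseau, 2020). We use the following bound of Achlioptas (2003). If $\Gamma$ has $\ell$ columns and independent entries uniform on $\{\pm\ell^{-1/2}\}$, then for any fixed vector $a$ and $\delta\in(0,\frac12]$,
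$$\mathbb P\big[\,|\|a^\top\Gamma\|^2-\|a\|^2|>\delta\|a\|^2\,\big]\le2e^{-\delta^2\ell/8}. \tag{11}$$

**The estimator.** For a link $r=(S,T)$, write $G_r=P_TGP_S$. Take independent matrices $\Gamma_0\in\mathbb R^{d\times\ell}$ and $\Gamma_{i,r}\in\mathbb R^{\ell\times\ell}$ with entries as in (11), and define
$$Y_0=X\Gamma_0,\qquad Y_i=\sum_{r\in\mathcal L}G_rY_{i-1}\Gamma_{i,r}.$$
With $(Y_i')_i$ an independent copy of $(Y_i)_i$, set $\hat c_i(t)^2=\|Y_i^\top P_{[t]}Y_i'\|_F^2$.

**Accuracy.** Let $\delta=\frac1{4(q+1)}$. Fix $i$ and a PSD matrix $Q$, and define $Q_i=Q$ and $Q_{j-1}=\sum_rG_r^\top Q_jG_r$.

The matrix $Q_j^{1/2}Y_j$ equals the block row $[Q_j^{1/2}G_rY_{j-1}]_r$ times the matrix formed by stacking the $\Gamma_{j,r}$. Conditioning on $Y_{j-1}$ and applying (11) to each of the $n$ rows gives
$$\langle Q_j,Y_jY_j^\top\rangle\in(1\pm\delta)\langle Q_{j-1},Y_{j-1}Y_{j-1}^\top\rangle .$$
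Likewise, $\langle Q_0,Y_0Y_0^\top\rangle\in(1\pm\delta)\langle Q_0,G\rangle$, and we have $\langle Q_0,G\rangle=\langle Q,C_i\rangle$. Thus, except with probability $2n(q+1)e^{-\delta^2\ell/8}$,
$$\langle Q,Y_iY_i^\top\rangle\in(1\pm\delta)^{q+1}\langle Q,C_i\rangle. \tag{12}$$

Apply (12) to $Y_i$ with $Q=P_{[t]}Y_i'Y_i'^\top P_{[t]}$, conditionally on $Y_i'$. Then apply it to $Y_i'$ with $Q=P_{[t]}C_iP_{[t]}$. We obtain $\hat c_i(t)^2\in(1\pm\delta)^{2(q+1)}c_i(t)^2$, and this factor lies in $[\frac12,2]$. A union bound over $(i,t)$ gives (4) for some $\ell=O(q^2\log n)$.

**Implementation.** Let $Z_i(S)=X^\top P_SY_{i-1}\in\mathbb R^{d\times\ell}$, which is a sum over the rows in $S$. Row $t$ of $Y_i$ equals
$$x_t^\top\sum_{r=(S,T):\,t\in T}Z_i(S)\Gamma_{i,r}. \tag{13}$$
There are fewer than $2h$ pairs $(H,j)$. For each of them and each $i\in[q]$, let $I$ be the current interval of level $j$. We store four matrices:

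- $Z_i$ of the part of $I$ seen so far;
- $Z_i(I^-)$;
- $Z_i(I^-)\Gamma_{i,(I^-,I)}$;
- the sum of $Z_i(I')\Gamma_{i,(I',I'^+)}$ over the intervals $I'\subseteq I^-$ of level $j$.

The last two matrices give the contribution of $(H,j)$ to (13). When $I$ ends, the four matrices are updated using fresh sign matrices, which are then discarded. When $J$ ends, they are reset to zero. We also store $\Gamma_0$, the corresponding data for the second copy, and the running sums $Y_i^\top P_{[t]}Y_i'$.

After removing the known powers of $\ell^{-1/2}$, every stored entry is an integer. Each increment of $i$ multiplies the magnitudes by at most $\mathrm{poly}(nU)$, so the entries have $O(q\log(nU))$ bits. There are $O(qhd\ell+q\ell^2)$ of them, which proves Lemma 1. ∎

### A.3 Bounding the Growth of the Potential

**Lemma 5** *(Blocks of Small Norm).* If $t<t'$, $\|\Sigma_{[t]}\|\le\rho\Delta$, and $\|\Sigma_{(t,t']}\|\le\Delta$, then $F_\Delta(t')\le(1+\rho)F_\Delta(t)$.

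*Proof.* Let $P=P_{[t]}$ and $Q=P_{(t,t']}$. Since sources precede targets, $Q\Phi_G(C_i)Q$ is unchanged when $C_i$ is replaced by $(P+Q)C_i(P+Q)$. In addition,
$$(P+Q)C_i(P+Q)\preceq2PC_iP+2QC_iQ .$$
Coordinate projections commute, so it follows that
$$QC_{i+1}Q\preceq2\Phi_{QGP}(PC_iP)+2\Phi_{QGQ}(QC_iQ). \tag{14}$$
The assumptions give $\|QGP\|^2\le\rho\Delta^2$ and $\|QGQ\|^2\le\Delta^2$.

Define $f_i=\|QC_iQ\|_F\big/\big(\Delta(32\kappa\Delta^2)^i\big)$. The Frobenius norm is monotone on PSD matrices, so (14) and Lemma 2 yield
$$f_{i+1}\le\tfrac12\big(\rho F_\Delta(t)+f_i\big).$$
Since $QGQ$ has rank at most $d$, we also have $f_0\le\sqrt d\le F_\Delta(t)$. By induction, $f_i\le\rho F_\Delta(t)$ for all $i\le q$. The claim now follows from
$$c_i(t')=\|C_i^{1/2}(P+Q)C_i^{1/2}\|_F\le c_i(t)+\|QC_iQ\|_F .\qquad∎$$

**Lemma 6** *(Prefixes of Large Energy).* Suppose that $\Delta\ge\lambda_2$, that $\|x_s\|^2\le\Delta$ for all $s\le t$, and that $e([t])\ge576q\kappa^{3/2}\Delta$. Then $F_\Delta(t)\ge4^q$.

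*Proof.* Apply Lemma 4 with $\mu(A)=e(A\cap[t])$ and $\Lambda=16\sqrt\kappa\,\Delta$, obtaining links $r_i=(S_i,T_i)$. Each of the sets
$$A_0=S_1,\qquad A_i=T_i\cap S_{i+1}\ \ (0<i<q),\qquad A_q=T_q\cap[t]$$
has energy at least $\Lambda\ge16\lambda_2$.

Expand $C_q$ as a sum of PSD terms, one for each sequence of links. Keeping the term for our sequence gives $P_{[t]}C_qP_{[t]}\succeq LL^\top$, where
$$L=P_{[t]}G_{r_q}\cdots G_{r_1}X=P_{A_q}X\,\Sigma_{A_{q-1}}\cdots\Sigma_{A_0}.$$
Applying Lemma 3 repeatedly, starting from $v\in\mathcal K$, we find that
$$c_q(t)\ge\|Lv\|^2\ge\tfrac9{16}\Lambda\big(\tfrac34\Lambda\big)^{2q}\ge\Delta(144\kappa\Delta^2)^q .$$
Substituting into (3) proves the claim. ∎

### A.4 Bounding the Error of the Algorithm

We now prove Theorem 1, working on the event (4).

**A suitable scale exists.** The sum of the $2\times2$ principal minors of $\Sigma$ is a positive integer, and is at most $d^2\lambda_1\lambda_2$. Since $\lambda_1\le ndU^2$, this gives $\lambda_2\ge(nd^3U^2)^{-1}$. Some copy therefore has $17\lambda_2\le\Delta<34\lambda_2$, and we call it the *reference copy*. The assumption $R\ge170\rho$ implies $\rho\Delta\le\lambda_1/5$.

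Let $t^*$ be the first time at which $e([t^*])\ge576q\kappa^{3/2}\Delta$. It exists because $e([n])=\lambda_1$. By (10),
$$\|\Sigma_{[t]}\|\le\rho\Delta\qquad\text{for all }t<t^*. \tag{15}$$
Lemma 5 and (4) then show that, for $t<t'\le t^*$,
$$\|\Sigma_{(t,t']}\|\le\Delta\quad\Longrightarrow\quad\hat F_\Delta(t')\le M\hat F_\Delta(t). \tag{16}$$

**The reference copy stops by time $t^*$.** Suppose otherwise. Then all rows up to $t^*$ have squared norm at most $\Delta$, and fewer than $N$ ticks have occurred. At a tick time $t$ with previous tick time $t_0$, applying (16) to the single row $t$ gives
$$\hat F_\Delta(t)\le M\hat F_\Delta(t-1)\le M^2\hat F_\Delta(t_0).$$
Hence $\hat F_\Delta(t^*)\le M^{2N}\sqrt d$. However, Lemma 6 and (4) give $\hat F_\Delta(t^*)\ge4^q/\sqrt2$, contradicting (2).

**Its vector is correlated with $v$.** We claim that, except with probability $\frac1{2d}$ over $g$, the reference copy stops with a nonzero $w$ satisfying
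$$|\langle v,w\rangle|\ge\|w\|/\sqrt2. \tag{17}$$
If it stops by rule (i), this follows from $\|w\|^2>17\lambda_2$ and $\|w_\perp\|^2\le\lambda_2$.

Otherwise, $w=Dg$ with $D=\Sigma_{B_N}\cdots\Sigma_{B_1}$, where $B_1,\dots,B_N$ are the blocks between ticks. The tick times do not depend on $g$. By (16), each block has $\|\Sigma_{B_i}\|>\Delta$, so (10) gives $e_i:=e(B_i)\ge16\lambda_2$.

Lemma 3 implies $\sigma_1(D)\ge\prod_i\frac34e_i$. The product $\sigma_1\sigma_2$ is submultiplicative, being the operator norm of the second exterior power. Using (10), we deduce that
$$\frac{\sigma_2(D)}{\sigma_1(D)}\le\prod_{i=1}^N\frac{(e_i+\lambda_2)\lambda_2}{(3e_i/4)^2}\le8^{-N}. \tag{18}$$

By Lemma 3, $D^\top D$ maps $\mathcal K$ into itself. This cone is closed and has nonempty interior, so power iteration from a generic point of $\mathcal K$ shows that it contains a top right singular vector $z$ of $D$, which we take to be a unit vector. By Lemma 3 again, the angle between $Dz$ and $v$ is at most $\arctan\frac5{12}$.

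Some coordinate of $z$ has magnitude at least $d^{-1/2}$. Given the other coordinates of $g$, at most one value of the corresponding coordinate gives $|\langle z,g\rangle|<\frac12d^{-1/2}$. Outside this event of probability at most $\frac1{2d}$, the bound $\|g\|\le2d^{3/2}$ and (18) show that the lines through $Dg$ and $Dz$ form an angle with tangent at most $4d^28^{-N}\le\frac1{16}$. Since $\arctan\frac5{12}+\arctan\frac1{16}<\frac\pi4$, we obtain (17).

**The selected copy is accurate.** Consider any retained copy, and write $\bar w=w/\|w\|$. By (5), $y=\Sigma\bar w-\Sigma_{[\tau-1]}\bar w$. Because $v$ is an eigenvector of $\Sigma$, and $\|X(I-vv^\top)\|^2=\lambda_2$, we have
$$\|y\|\le\lambda_1,\qquad\|y_\perp\|\le\lambda_2+\sqrt{\lambda_2\|\Sigma_{[\tau-1]}\|}. \tag{19}$$
For the reference copy, (15) and (17) give
$$\|y\|\ge\lambda_1/\sqrt2-\rho\Delta\ge\lambda_1/2,$$
so this copy passes the final test. Consequently, the selected copy has $\|y\|\ge\lambda_1/4$ and $\tau\le t^*$. Combining (15) and (19), we conclude that
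$$\sin(\hat v,v)\le\frac{4\lambda_2(1+\sqrt{34\rho})}{\lambda_1}\le\frac{28\sqrt\rho}R .$$
The two failure probabilities sum to at most $1/d$.

**Memory.** There are $O(\log(nU))$ copies. If the division in (5) is postponed, each copy stores $O(1)$ integer vectors with $O(N\log(nU))$ bits per entry, along with $\hat F_\Delta(t_0)^2$ and its counters. All comparisons are between rational numbers after squaring. Together with Lemma 1, this proves Theorem 1. ∎

### A.5 Bounding the Information Gained from Random Subspaces

Let $\pi$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and let $\pi_k$ be the uniform distribution on $k$-dimensional subspaces, where $1\le k<d$. We write $D(\cdot\|\cdot)$, $\mathsf H$, and $\mathsf I$ for relative entropy, entropy, and mutual information, all in nats. The Donsker–Varadhan formula states that
$$D(Q\|P)=\sup_\phi\big\{\mathbb E_Q\phi-\ln\mathbb E_Pe^\phi\big\},$$
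where the supremum is over bounded measurable functions.

We use the inequality of Busemann & Straus (1960) and Grinberg (1991), in the form given by Gardner (2007). For every bounded Borel set $A\subset\mathbb R^d$,
$$\mathbb E_{W\sim\pi_k}\Big[\Big(\frac{\mathrm{vol}_k(A\cap W)}{\omega_k}\Big)^d\Big]\le\Big(\frac{\mathrm{vol}_d(A)}{\omega_d}\Big)^k,$$
where $\omega_j$ is the volume of the $j$-dimensional unit ball.

For a bounded Borel function $f\ge0$ on the sphere, let $\bar f(W)$ be its average over the unit sphere of $W$. Taking $A=\{r\theta:\|\theta\|=1,\ 0\le r\le f(\theta)^{1/k}\}$ and using polar coordinates gives
$$\mathbb E_{\pi_k}\big[\bar f^{\,d}\big]\le\big(\mathbb E_\pi[f^{d/k}]\big)^k. \tag{20}$$
We convert (20) into an information inequality through the standard duality between norm and entropy inequalities (Carlen & Cordero-Erausquin, 2009).

**Lemma 7** *(Information from One Subspace).* Let $w$ have law $\nu$ on the sphere, with $D(\nu\|\pi)<\infty$. Let $W$ be uniform among the $k$-dimensional subspaces containing $w$, and let $Z$ be a function of $W$ taking at most $2^s$ values. Then the conditional law $\nu_Z$ of $w$ given $Z$ satisfies
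$$\mathbb E\,D(\nu_Z\|\pi)\le\frac dk\Big(D(\nu\|\pi)+\frac sd\Big).$$

*Proof.* Let $P$ be the law of $(w,W)$, and let $P_0$ be this law in the case $\nu=\pi$. Then $D(P\|P_0)=D(\nu\|\pi)$. By rotation invariance, under $P_0$ we have $W\sim\pi_k$, and $w$ is uniform on the unit sphere of $W$.

Take any $Q$ with $D(Q\|P_0)<\infty$, and denote its marginals by $Q_w$ and $Q_W$. For a bounded $\phi$, set $f=e^{k\phi/d}$. Then
$$D(Q\|P_0)-D(Q_W\|\pi_k)\ge\tfrac kd\,\mathbb E_Q\phi(w)-\mathbb E_Q\ln\bar f(W), \tag{21}$$
$$\mathbb E_Q\ln\bar f(W)\le\tfrac1dD(Q_W\|\pi_k)+\tfrac kd\ln\mathbb E_\pi e^\phi, \tag{22}$$
where:

- (21) uses the chain rule, and Donsker–Varadhan with test function $\ln f$ conditionally on $W$;
- (22) uses Donsker–Varadhan with test function $d\ln\bar f$, followed by (20).

Combining these and optimizing over $\phi$ gives
$$\tfrac kdD(Q_w\|\pi)\le D(Q\|P_0)-\big(1-\tfrac1d\big)D(Q_W\|\pi_k). \tag{23}$$
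Apply (23) to $Q=P(\cdot\mid Z)$ and average over $Z$. Since $Z$ is a function of $W$,
$$\mathbb E\,D(Q\|P_0)=D(\nu\|\pi)+\mathsf H(Z),\qquad\mathbb E\,D(Q_W\|\pi_k)\ge\mathsf H(Z).$$
The averaged right-hand side of (23) is thus at most $D(\nu\|\pi)+\mathsf H(Z)/d$. The claim follows from $\mathsf H(Z)\le s$. ∎

**The hard streams.** Fix an integer $m$ with $4\le m\le101\ln d$, and set $k=\lfloor d/m\rfloor$. Let $\zeta$ be a hidden random variable that determines unit vectors $w_1,\dots,w_m$, each with marginal law $\pi$. Given $\zeta$, independently draw each $W_j$ uniformly among the $k$-dimensional subspaces containing $w_j$.

Block $j$ of the stream is an orthonormal basis of $W_j$, chosen as a fixed measurable function of $W_j$ alone. These $m$ blocks have covariance
$$\sum_{j=1}^mw_jw_j^\top+\Xi, \tag{24}$$
where $\Xi$ is the sum of the orthogonal projections onto the spaces $W_j\cap w_j^\perp$. The algorithm receives each row multiplied by $d^4$ and rounded to integers.

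**Lemma 8** *(Properties of the Hard Streams).* The following hold for sufficiently large $d$:

- (i) We have $\|\Xi\|\le81$ with probability $1-e^{-\Omega(d)}$.
- (ii) For a deterministic algorithm with $s$ bits, the list $\Pi$ of its states after the $m$ blocks satisfies $\mathsf I(\zeta;\Pi)\le(3m)^ms/d$.

*Proof.* (i) We use the standard Gaussian matrix bounds (Davidson & Szarek, 2001). For $a\ge b$, an $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. Its smallest singular value is at least $\sqrt a-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$.

Condition on $\zeta$. Realize $W_j\cap w_j^\perp$ as the column span of $\tilde\Gamma_j=(I-w_jw_j^\top)\Gamma_j$, where the $\Gamma_j$ are independent $d\times(k-1)$ standard Gaussian matrices. Since $k\le d/4$, every $\tilde\Gamma_j$ has smallest singular value at least $\sqrt d/3$ with probability $1-e^{-\Omega(d)}$. On this event,
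$$\Xi\preceq\tfrac9d\tilde\Gamma\tilde\Gamma^\top,\qquad\tilde\Gamma=[\tilde\Gamma_1,\dots,\tilde\Gamma_m].$$
Let $\Gamma=[\Gamma_1,\dots,\Gamma_m]$, which has at most $d$ columns. The difference $\Gamma-\tilde\Gamma$ is centered and independent of $\tilde\Gamma$, so Jensen's inequality gives $\mathbb E\|\tilde\Gamma\|\le\mathbb E\|\Gamma\|\le2\sqrt d$. As $\|\tilde\Gamma\|$ is 1-Lipschitz in $\Gamma$, Gaussian concentration gives $\|\tilde\Gamma\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$.

(ii) Let $Z_j$ be the state after block $j$, and write $\Pi_j=(Z_1,\dots,Z_j)$ and $\iota_j=\mathsf I(\zeta;\Pi_j)$. Given $(\zeta,\Pi_{j-1})$, the subspace $W_j$ is still uniform among those containing $w_j$. Given $\Pi_{j-1}$, the state $Z_j$ is a function of $W_j$. Therefore,
$$\iota_j-\iota_{j-1}=\mathsf I(w_j;Z_j\mid\Pi_{j-1})\le\mathsf I(w_j;\Pi_j)\le\tfrac dk\big(\mathsf I(w_j;\Pi_{j-1})+\tfrac sd\big)\le\tfrac dk\big(\iota_{j-1}+\tfrac sd\big).$$
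Here the second inequality applies Lemma 7 conditionally on $\Pi_{j-1}$, and uses $w_j\sim\pi$. Thus, $\iota_j+s/d$ grows by a factor of at most $1+d/k\le3m$ per block. Since $\iota_0=0$, the claim follows. ∎

### A.6 Proofs of the Lower Bounds

Three observations are common to both proofs.

*Randomization.* We fix the algorithm's random bits and prove bounds on average over the stream. Averaging over those bits, and then selecting a stream from the high-probability event under consideration, gives the stated conclusions.

*Rounding.* Before scaling, our streams have at most $d+1$ rows, top eigenvalue $O(d)$, and eigengap at least one. In these units, rounding changes $X$ by at most $d^{-3}$ in operator norm, and hence changes $\Sigma$ by $O(d^{-5/2})$. By the Weyl and Davis–Kahan inequalities, the eigenvalues and the top eigenvector (up to sign) move by $O(d^{-5/2})$. The integer entries are at most $d^5$.

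*Information limits correlation.* Suppose that a bounded variable $\xi$ satisfies $\mathbb E_Pe^{t\xi}\le e^{t^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,\frac12)$ gives $\mathbb E_Pe^{\xi^2/4}\le\sqrt2$. Donsker–Varadhan then yields
$$\mathbb E_Q\xi^2\le4\big(D(Q\|P)+1\big)\qquad\text{for every }Q. \tag{25}$$
The assumption holds for $\xi=\sqrt p\,\langle a,\theta\rangle$ whenever $\|a\|\le1$ and $\theta$ is uniform on the unit sphere of a $p$-dimensional space.

**Proof of Theorem 2.** Take $m=\lceil100R_0\rceil$, $\zeta=u\sim\pi$, and $w_1=\dots=w_m=u$. By (24), $\Sigma=muu^\top+\Xi$ with $\Xi u=0$. On the event $\|\Xi\|\le81$, the top eigenvector is $u$, and the ratio is at least $m/81$. The ratio remains at least $R_0$ after rounding.

The output $\hat v$ is a function of $\Pi$. Applying (25) conditionally on $\Pi$, and then Lemma 8, gives
$$\mathbb E\langle\hat v,u\rangle^2\le\frac4d\Big((3m)^m\frac sd+1\Big).$$
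Conditioning on $\|\Xi\|\le81$ costs at most a factor of two. On this event, the top eigenvector $v$ of the rounded stream satisfies $\langle\hat v,v\rangle^2\le2\langle\hat v,u\rangle^2+O(d^{-5})$. Since $16(3m)^m\le R_0^{KR_0}$ for a universal $K$, the theorem follows. ∎

**Proof of Theorem 3.** Draw $u\sim\pi$, and then draw $b_1,\dots,b_m$ independently and uniformly from the unit sphere of $u^\perp$. Set
$$\zeta=(u,b_1,\dots,b_m),\qquad w_j=\frac{u+b_j}{\sqrt2},\qquad\beta=\sum_{j=1}^mb_j .$$
Each $w_j$ is uniform by rotation invariance. After the $m$ blocks, append the row $\sqrt{100R_0}\,u$.

With probability $1-o(1)$, we have $\|\Xi\|\le81$ and $|\langle b_i,b_j\rangle|\le d^{-1/3}$ for all $i\ne j$. Call this event $\mathcal E$. On it, $\|\beta\|^2=(1+o(1))m$ and $\|\sum_jb_jb_j^\top\|\le2$. With $P=I-uu^\top$, (24) then gives
$$\|P\Sigma P\|\le82,\qquad P\Sigma u=\tfrac12\beta+P\Xi u,\qquad100R_0\le\lambda_1\le100R_0+m+81\le300R_0 .$$
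In particular $\lambda_2\le82$, so the ratio is at least $R_0$, also after rounding.

Write the top eigenvector before rounding as $\alpha u+z$, with $z\perp u$ and $\alpha\ge0$. Applying $P$ to the eigenvector equation gives
$$\lambda_1z=\alpha\big(\tfrac12\beta+P\Xi u\big)+P\Sigma Pz,\qquad\text{and hence}\qquad\|\lambda_1z-\tfrac\alpha2\beta\|\le163. \tag{26}$$
Since $\lambda_1\ge m\to\infty$, we have $\|z\|=o(1)$ and $\alpha=1-o(1)$. It then follows from (26) that the angle between $z$ and $\beta$ is $o(1)$, and that $\|z\|\ge\sqrt m/(700R_0)$.

Let $a=P\hat v/\|P\hat v\|$, with $a=0$ if $P\hat v=0$. Suppose that $\mathcal E$ holds and that the error is below $10^{-8}m/R_0^2$. For a suitable choice of the sign of $\hat v$,
$$\|P\hat v-z\|\le\frac{\sqrt{2m}}{10^4R_0}+O(d^{-5/2})\le\frac{\|z\|}4,$$
where the last step uses $R_0\le d$. The angle between $a$ and $\beta$ is then at most $\arcsin\frac14+o(1)$, which implies
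$$\langle a,\beta\rangle^2\ge m/2. \tag{27}$$

On the other hand, $a$ is a function of $(\Pi,u)$. Given $u$, the vectors $b_j$ are independent. Hence, for each fixed $a$, the variable $\sqrt{(d-1)/m}\,\langle a,\beta\rangle$ satisfies the assumption of (25). Applying (25) conditionally on $(\Pi,u)$, and using $\mathsf I(\zeta;\Pi\mid u)\le\mathsf I(\zeta;\Pi)$, we obtain
$$\mathbb E\langle a,\beta\rangle^2\le\frac{4m}{d-1}\Big((3m)^m\frac sd+1\Big)=o(m).$$
The last step holds because $(3m)^m\le d^{\epsilon/2}$ and $s\le d^{2-\epsilon}$. By Markov's inequality, (27) has probability $o(1)$. Thus, conditionally on $\mathcal E$, the error is at least $10^{-8}m/R_0^2$ with probability $1-o(1)$. ∎
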